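\documentclass[12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\parskip=\medskipamount

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\allowdisplaybreaks[1]

\title[The Kneser--Poulsen Property]{On the Kneser--Poulsen Property of Free L\'evy Processes and Free Convolution Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $T$ be a $1$-Lipschitz map of the line, and let all measures have compact support. We show that, if $T(0)=0$, applying $T$ to the jumps of a free L\'evy process cannot increase the Lebesgue measure of its support. The same holds when any such map is applied to the initial law of a free Brownian motion. In that case the densities are ordered by majorization, and the free entropy cannot increase. For every process with jumps, the statement about supports and initial laws fails at small times. For the Nica--Speicher semigroup $\{\mu_t\}_{t\geq1}$, applying $T$ to $\mu$ never increases the diameter of the support of $\mu_t$, although for $1<t<2$ it can increase its Lebesgue measure.
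\end{abstract}

\maketitle

\section{Introduction}

All measures in this paper are positive Borel measures on $\R$ with compact support, and all but L\'evy measures are finite. The \textit{length} $|E|$ of a set is its Lebesgue measure. A \textit{contraction} is a $1$-Lipschitz map $T:\R\to\R$, not necessarily monotone, and $T_*\mu$ is the image of $\mu$ under $T$. We call $T$ \textit{rigid} on a set if it preserves all distances within that set.

For a probability measure $\mu$ we write $\{\mu_t\}_{t\geq 1}$ for its free additive convolution powers \cite{V86,NS}. A \textit{free L\'evy process} \cite{Bi98} is identified with the semigroup $\{\nu_t\}_{t\geq0}$ of its laws. It is determined by a mean $m$, a semicircular variance $\alpha\geq0$, and a L\'evy measure $\Pi$ with $\Pi(\{0\})=0$, which describes the jumps. The measure
$$d\eta(s):=\alpha\,d\delta_0(s)+s^2\,d\Pi(s)$$
is finite, and the free cumulants of $\nu_1$ are $m$ and $\kappa_n=\int s^{n-2}d\eta(s)$ for $n\geq2$. \textit{Free Brownian motion} consists of the centered semicircle laws $\gamma_t$ of variance $t$.

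Williams \cite{W} proved that $\supp\mu_t$ is continuous in the Hausdorff metric for $t>1$. His proof follows a family of sets, taken from \cite{H}, that grow around the support of a fixed measure much as parallel sets do. This leads us to ask whether the supports obey the volume inequalities expected of parallel sets. The best known of these is the conjecture of Poulsen \cite{P} and Kneser \cite{K55} that a union of balls cannot gain volume when the centers are moved closer together. It is elementary on the line \cite{KW} and was proved in the plane in \cite{BC}. Our question is its free counterpart: \textit{can contracting the data of a free L\'evy process lengthen its support?}

One may contract either the jumps or the initial law. Our two main theorems settle both cases.

\begin{theorem}\label{Jumps}
Let $\{\nu_t\}$ be a compactly supported free L\'evy process and let $T$ be a contraction with $T(0)=0$. Let $\{\nu_t^T\}$ be a process with the same semicircular variance and with L\'evy measure $T_*\Pi$, any mass at $0$ being discarded. Then, for every $t>0$,
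$$|\supp\nu_t^T|\leq|\supp\nu_t|.$$
Equality holds if and only if $T$ is rigid on $\supp\Pi\cup\{0\}$.
\end{theorem}

Below, $\Phi$ and $\chi$ denote free Fisher information and free entropy.

\begin{theorem}\label{Initial}
Let $\mu$ be a compactly supported probability measure, $T$ a contraction and $t>0$. Let $p$ and $p^T$ be the densities of $\lambda=\mu\boxplus\gamma_t$ and $\lambda^T=(T_*\mu)\boxplus\gamma_t$.
\begin{enumerate}
\item\label{I1} $|\supp\lambda^T|\leq|\supp\lambda|$.
\item\label{I2} $\int U(p^T)\,dx\geq\int U(p)\,dx$ for every continuous convex $U$ on $[0,\infty)$ with $U(0)=0$.
\item\label{I3} $\Phi(\lambda^T)\geq\Phi(\lambda)$ and $\chi(\lambda^T)\leq\chi(\lambda)$.
\end{enumerate}
Each inequality in \eqref{I1} and \eqref{I3} is an equality if and only if $T$ is rigid on $\supp\mu$.

Conversely, let $\{\nu_t\}$ be a compactly supported free L\'evy process with $\Pi\neq0$, and let $0<t<3\kappa_4/\kappa_2^2$. Then there are a two-point law $\mu$ and a linear contraction $T$ with
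$$|\supp((T_*\mu)\boxplus\nu_t)|>|\supp(\mu\boxplus\nu_t)|.$$
\end{theorem}

For a general semigroup we obtain the following.

\begin{theorem}\label{Powers}
Let $\mu$ be a compactly supported probability measure with variance $v>0$.
\begin{enumerate}
\item\label{P1} On $(1,\infty)$, the function $t\mapsto|\supp\mu_t|$ is concave and strictly increasing.
\item\label{P2} The ratio $|\supp\mu_t|/\sqrt{t-1}$ equals $4\sqrt v$ if $\mu$ is a two-point law. Otherwise it decreases strictly to $4\sqrt v$.
\item\label{P3} For every contraction $T$ and every $t\geq1$,
$$\diam\supp(T_*\mu)_t\leq\diam\supp\mu_t.$$
Hence $|\supp(T_*\mu)_t|\leq|\supp\mu_t|$ whenever $\supp\mu_t$ is an interval.
\end{enumerate}
On the other hand, for each $t\in(1,2)$ there is a three-point law $\mu$ such that $|\supp(T_*\mu)_t|>|\supp\mu_t|$ for $T(s)=|s|$.
\end{theorem}

Earlier work on these supports describes their components and the regularity of the densities \cite{Bi97,H,HW,MS,BBH}. We have not found their length, or the effect of a contraction, studied before. The limit in Theorem \ref{Powers}\eqref{P2} is known from superconvergence \cite{BV}, and the monotonicity is a free version of Kneser's theorem on parallel volumes \cite{K51}.

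The results closest to Theorem \ref{Initial} concern classical convolution. The entropic form of the Kneser--Poulsen problem was posed in \cite{AALMZ}. For Gaussian noise, Aishwarya and Li proved it for R\'enyi entropies \cite{AL1} and then obtained majorization in dimensions one and two \cite{AL2}. Parts \eqref{I2} and \eqref{I3} are modeled on their statements. Their arguments use the linearity of $\mu\mapsto\mu*\gamma$, which free convolution lacks. Our substitute is an exact identity, Proposition \ref{Levels}, which expresses each truncation of the free density through a Poisson integral of $\mu$.

\section{Preliminaries}

We write $G_\sigma(z)=\int(z-s)^{-1}d\sigma(s)$ for the Cauchy transform of a measure $\sigma$, and $F_\mu=1/G_\mu$ for a probability measure $\mu$. A real point lies outside $\supp\sigma$ exactly when $G_\sigma$ continues analytically near it with real values on $\R$. By the Nevanlinna representation (see \cite{M}),
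\begin{equation}\label{Nev}
F_\mu(z)=z-\int_\R s\,d\mu(s)-G_{\sigma_\mu}(z),
\end{equation}
where $\sigma_\mu$ is a measure whose mass is the variance of $\mu$. In the notation of \cite{H,W}, $d\sigma_\mu=(1+s^2)d\rho$. In particular $\Im F_\mu(z)\geq\Im z$ on $\C^+$.

Given a nonzero measure $\sigma$ and a real constant $c_\sigma$, put
$$g_{\sigma,y}(x):=\int_\R\frac{d\sigma(s)}{(x-s)^2+y^2},\qquad g_\sigma:=g_{\sigma,0},\qquad V:=\{x:g_\sigma(x)>1\},$$
$$f(x):=\inf\{y>0:g_{\sigma,y}(x)<1\},\qquad\Omega:=\{x+iy:y>f(x)\},$$
and $H(z):=z+c_\sigma+G_\sigma(z)$. Note that
\begin{equation}\label{ImH}
\Im H(x+iy)=y\,(1-g_{\sigma,y}(x)),\qquad y>0.
\end{equation}
The next theorem goes back to \cite{Bi97,BB,H}. We use the following form.

\begin{theorem}[\cite{HW}, Proposition 3.1]\label{Inversion}
The function $f$ is continuous, and $V=\{f>0\}$. The map $H$ sends $\Omega$ conformally onto $\C^+$ and extends to a homeomorphism of the closures. The function $\psi(x):=H(x+if(x))$ is an increasing homeomorphism of $\R$.
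\end{theorem}

We apply it in two situations:
\begin{enumerate}
\item[(a)] $\lambda=\mu_t$ with $t>1$, and $H(z)=tz-(t-1)F_\mu(z)$. Here $\sigma=(t-1)\sigma_\mu$.
\item[(b)] $\lambda=\mu\boxplus\nu_t$ with $t>0$, and $H(z)=z+tm+tG_\eta(F_\mu(z))$. Here $\sigma$ is defined by $G_\sigma=tG_\eta\circ F_\mu$.
\end{enumerate}
We assume $\sigma_\mu\neq0$ in (a) and $\eta\neq0$ in (b). The measure in (b) exists because $G_\eta\circ F_\mu$ maps $\C^+$ into $\C^-$, is analytic at infinity, vanishes there, and is real for large real arguments. It equals $t\eta$ if $\mu=\delta_0$, and it equals $t\mu$ if $\nu_t=\gamma_t$. In both situations,
\begin{equation}\label{Subordination}
G_\lambda(H(z))=G_\mu(z),\qquad z\in\Omega.
\end{equation}
Near infinity this is the additivity of the $R$-transform, and it extends to $\Omega$ by analytic continuation.

\begin{theorem}[\cite{Bi97}]\label{Biane}
The measure $\mu\boxplus\gamma_t$ has a continuous density $p$. With $\sigma=t\mu$ and $c_\sigma=0$, it is given by $p(\psi(x))=f(x)/(\pi t)$.
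\end{theorem}

Lastly, if $\lambda$ has a bounded density $p$, then $\Phi(\lambda)=\frac{4\pi^2}{3}\int p^3dx$, the free entropy $\chi(\lambda)$ is finite, and
\begin{equation}\label{deBruijn}
\chi(\lambda)=\frac12\int_0^\infty\left(\frac1{1+r}-\Phi(\lambda\boxplus\gamma_r)\right)dr+\frac12\log(2\pi e).
\end{equation}
These facts are due to Voiculescu \cite{V93,V98}.

\section{Main Results}

For a measure $\sigma$ with support $S$, and for $y>0$, define
$$L(\sigma):=|S|+\int_{\R\setminus S}\min(1,g_\sigma)\,dx,\qquad L_y(\sigma):=\int_\R\min(1,g_{\sigma,y})\,dx.$$
If $\sigma'\leq\sigma$ and $\sigma'\neq\sigma$, then $L(\sigma')<L(\sigma)$, the strictness coming from large $|x|$. We will often use
\begin{equation}\label{OneAtom}
\int_\R\min\left(a,\frac b{x^2}\right)dx=4\sqrt{ab},\qquad a,b\geq0.
\end{equation}

The theorems rest on four propositions. The first two express the free quantities through $L$ and $L_y$. The other two show that contractions decrease $L_y$ and $L$.

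\begin{proposition}\label{Length}
In situations (a) and (b), we have $\supp\sigma\subset\overline V$ and $\psi(\overline V)\subset\supp\lambda$. If $x\notin\overline V\cup\supp\mu$, then $\psi(x)\notin\supp\lambda$. Moreover,
$$|\supp\lambda|=L(\sigma).$$
\end{proposition}

\begin{proof}
Let $S=\supp\sigma$ and $W=\R\setminus\overline V$. We first note that
\begin{equation}\label{NoMass}
g_\sigma\leq1\text{ on a bounded interval }I\quad\Longrightarrow\quad\sigma(I)=0.
\end{equation}
Indeed, $\sigma(J)\leq|J|^2$ for each subinterval $J$, and cutting $I$ into $n$ equal parts gives $\sigma(I)\leq|I|^2/n$. Thus $S\subset\overline V$. Off $S$ the function $g_\sigma$ is continuous and strictly convex. Hence $g_\sigma\geq1$ on $\overline V\setminus S$, while $g_\sigma<1$ on the open set $W$. On $W$ we have $\psi=H$ and $H'=1-g_\sigma>0$.

If $x\in V$, then \eqref{Subordination} shows that $G_\lambda$ has the nonreal limit $G_\mu(x+if(x))$ at $\psi(x)$. So $\psi(\overline V)\subset\supp\lambda$. If $x\in W\setminus\supp\mu$, then $G_\lambda=G_\mu\circ H^{-1}$ is analytic and real near $\psi(x)$, so $\psi(x)\notin\supp\lambda$.

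We claim that $\supp\mu\setminus S$ is countable. In situation (a), $F_\mu$ is analytic and real on $\R\setminus S$ by \eqref{Nev}. In situation (b), the inequality $\Im F(w)\geq\Im w$ for the probability measure $\eta/\eta(\R)$ gives
$$0<\Im F_\mu(z)\leq t\,\eta(\R)\,\Im\frac1{G_\sigma(z)},\qquad z\in\C^+.$$
By reflection, $F_\mu$ is then analytic and real on $\R\setminus S$ away from the isolated zeros of $G_\sigma$. In either situation, $\supp\mu\setminus S$ consists of zeros of $G_\sigma$ and of $F_\mu$, which proves the claim. Therefore $|\supp\lambda|=|\psi(\overline V)|$.

For large $R$ we have
$$|\psi(\overline V)|=\psi(R)-\psi(-R)-\int_{W\cap[-R,R]}(1-g_\sigma)\,dx.$$
Since $\psi(R)-\psi(-R)=2R+o(1)$, letting $R\to\infty$ gives $|\psi(\overline V)|=|\overline V|+\int_Wg_\sigma\,dx=L(\sigma)$.
\end{proof}

\begin{proposition}\label{Levels}
Let $p$ be the density of $\mu\boxplus\gamma_t$. For every $h>0$,
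$$\int_\R\min(p,h)\,dx=h\,L_{\pi th}(t\mu).$$
\end{proposition}

Equivalently, $\int\min(p,h)\,dx$ is unchanged when $p$ is replaced by the Poisson integral of $\mu$ at height $\pi th$.

\begin{proof}
Let $\sigma=t\mu$ and $y=\pi th$. The set $\{f>y\}=\{g_{\sigma,y}>1\}$ is bounded and open. Let $(a,b)$ be one of its components, so that $f(a)=f(b)=y$. The function $f$ is smooth on $V\supset[a,b]$ by the implicit function theorem.

We integrate the form $(z-iy)H'(z)\,dz$, which is holomorphic in $\C^+$, along two paths from $a+iy$ to $b+iy$. Along the graph of $f$ the function $H$ is real. By Theorem \ref{Biane}, the imaginary part of the integral is
$$\int_a^b(f(x)-y)\,\psi'(x)\,dx=\int_{\psi(a)}^{\psi(b)}(\pi tp(u)-y)\,du.$$
Along the horizontal segment, $\Im H$ vanishes at both ends. Integrating by parts and using \eqref{ImH}, the imaginary part is
$$\Im\int_a^bxH'(x+iy)\,dx=-\int_a^b\Im H(x+iy)\,dx=y\int_a^b(g_{\sigma,y}-1)\,dx.$$
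The two values agree, and summing over the components yields
$$\int_\R(\pi tp-y)_+\,du=y\int_\R(g_{\sigma,y}-1)_+\,dx.$$
Subtract this from the equality $\int\pi tp\,du=\pi t=y\int g_{\sigma,y}\,dx$ and divide by $\pi t$.
\end{proof}

The first assertion below is a weighted form of the Kneser--Poulsen inequality on the line. Its proof uses the familiar device of ordering intervals by their left endpoints. The second assertion will give the cases of equality. We write $B(c,r)=(c-r,c+r)$.

\begin{proposition}\label{Sweep}
Let $\sigma$ be a nonzero measure with support $S$, and let $T$ be a contraction. Then $L_y(T_*\sigma)\leq L_y(\sigma)$ for all $y>0$.

If $T$ is not rigid on $S$, then there is a $\delta>0$ such that
$$L_y(\sigma')-L_y(T_*\sigma')\geq\delta$$
whenever $0<y\leq\delta$ and $\sigma'\geq\sigma$ is a measure on $S$ with $\|\sigma'-\sigma\|\leq\delta$.
\end{proposition}

\begin{proof}
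Let $K(r)=1/(r^2+y^2)$ and define
$$N^T(u,x):=\int_\R K\big(\max(|x-Ts|,\,s-u)\big)\,d\sigma(s).$$
To motivate this, write $K(|x-Ts|)$ as a mixture of the indicators of the intervals $B(Ts,r)$. Then $N^T(u,\cdot)$ retains those intervals for which the original interval $B(s,r)$ begins to the left of $u$.

For fixed $x$, the function $u\mapsto N^T(u,x)$ is Lipschitz and increases from $0$ to $g_{T_*\sigma,y}(x)$. Almost everywhere,
$$\partial_uN^T(u,x)=\int_{\{s\,:\,|x-Ts|<s-u\}}|K'(s-u)|\,d\sigma(s).$$
Integrating this over $\{u:N^T(u,x)<1\}$ gives $\min(1,g_{T_*\sigma,y}(x))$. By Tonelli's theorem,
\begin{equation}\label{SweepFormula}
L_y(T_*\sigma)=\int_\R\int_{(u,\infty)}|K'(s-u)|\,\big(2(s-u)-|E^T(u,s)|\big)\,d\sigma(s)\,du,
\end{equation}
where
$$E^T(u,s):=\{x\in B(Ts,s-u):N^T(u,x)\geq1\}.$$
We omit the superscript when $T$ is the identity. For the first assertion it suffices to prove $|E^T(u,s)|\geq|E(u,s)|$ for all $u<s$.

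Let $r\geq0$ and $c=u+r$. For every $w\in\R$,
$$\max(|u+2r-w|,\,w-u)=\max(u+2r-w,\,w-u)=r+|w-c|.$$
Hence
\begin{equation}\label{Nr}
N(u,u+2r)=\int_\R K(r+|w-c|)\,d\sigma(w),
\end{equation}
and this is continuous and nonincreasing in $r$. So $E(u,s)$, if nonempty, is an interval with endpoints $u$ and $u+2r$, where $0<r\leq s-u$ and $N(u,u+2r)\geq1$. Its midpoint $c$ satisfies $c\leq s$.

Now let $x\in B(Tc,r)$. For every $w$ we have $|x-Tw|<r+|w-c|$ and $w-u\leq r+|w-c|$. By \eqref{Nr}, $N^T(u,x)\geq1$. Taking $w=s$ also gives $|x-Ts|<s-u$. Thus
\begin{equation}\label{Inclusion}
B(Tc,r)\subset E^T(u,s),
\end{equation}
and the first assertion follows.

Suppose next that $T$ is not rigid on $S$. Let $s_-=\min S$ and $s_+=\max S$. Then $|Ts_+-Ts_-|<s_+-s_-$, since equality would make $T$ rigid on $[s_-,s_+]$. The set $\{g_\sigma>1\}$ accumulates at $s_+$ from the left. Otherwise \eqref{NoMass} would make $s_+$ an isolated atom, near which $g_\sigma$ is unbounded. We may therefore choose $c_0\in(s_-,s_+)$ with
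\begin{equation}\label{Choice}
g_\sigma(c_0)>1,\qquad|Tc_0-Ts_-|<c_0-s_-.
\end{equation}
Choose $r_0>0$ with $\int(r_0+|w-c_0|)^{-2}d\sigma(w)=1$, and put $u_0=c_0-r_0$.

From here on, $N$, $N^T$, $E$ and $E^T$ are formed from $\sigma'$ and $y$. We let $(u,y,\sigma')$ tend to $(u_0,0,\sigma)$, with the total variation norm on measures. For $r>0$, the integral \eqref{Nr} is jointly continuous in all parameters, including at $y=0$. At the limit it equals $1$ for $r=r_0$. It is also strictly decreasing in $r$ near $r_0$, because $\sigma$ charges $(-\infty,c_0)$. Hence the largest $r$ with $N(u,u+2r)\geq1$ tends to $r_0$, and $c=u+r$ tends to $c_0$.

With these $r$ and $c$, and for $x\in B(Tc,r+\epsilon)$,
\begin{equation}\label{Margin}
N^T(u,x)\geq\int_\R K\big(r+\max(\epsilon+|Tc-Tw|,\,w-c)\big)\,d\sigma'(w).
\end{equation}
At the limit parameters and $\epsilon=0$, the integrand is at least $(r_0+|w-c_0|)^{-2}$. By \eqref{Choice} it is strictly larger for $w$ near $s_-$, so the integral exceeds $1$. By continuity there are $0<\epsilon<(s_+-c_0)/3$ and $\delta_0>0$ with the following property: if $|u-u_0|$, $y$ and $\|\sigma'-\sigma\|$ are at most $\delta_0$, then $|c-c_0|<\epsilon$ and the right side of \eqref{Margin} exceeds $1$.

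For such parameters, let $s\in[s_+-\epsilon,s_+]$. Then $s-c>\epsilon$, so $|E(u,s)|=2r$. The interval $B(Ts,s-u)$ contains $B(Tc,r)$ by \eqref{Inclusion}, and its length exceeds $2r+2\epsilon$. It therefore meets $B(Tc,r+\epsilon)$ in length at least $2r+\epsilon$. By \eqref{Margin}, $|E^T(u,s)|\geq|E(u,s)|+\epsilon$. Now \eqref{SweepFormula} gives
$$L_y(\sigma')-L_y(T_*\sigma')\geq\epsilon\int_{u_0-\delta_0}^{u_0+\delta_0}\int_{[s_+-\epsilon,s_+]}|K'(s-u)|\,d\sigma(s)\,du.$$
Here $s-u$ stays in a compact subset of $(0,\infty)$. The right side thus has a positive lower bound independent of $y\leq\delta_0$ and of $\sigma'$.
\end{proof}

\begin{proposition}\label{KP}
For every nonzero measure $\sigma$ and every contraction $T$, we have $L(T_*\sigma)\leq L(\sigma)$. Equality holds if and only if $T$ is rigid on $S=\supp\sigma$.
\end{proposition}

\begin{proof}
We cannot simply let $y\downarrow0$, because $g_\sigma$ may be less than $1$ on a part of $S$ of positive length. For a compact set $A$, let $\ell_A$ be Lebesgue measure restricted to $A$. Then $g_{\ell_A}=\infty$ at each density point of $A$. Since $T$ does not increase length, $T_*\ell_S\geq\ell_{T(S)}$.

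Put $\sigma_\epsilon=\sigma+\epsilon\ell_S$. It follows that $g_{T_*\sigma_\epsilon}=\infty$ almost everywhere on $T(S)=\supp T_*\sigma$. Off $T(S)$, this function decreases to $g_{T_*\sigma}$ as $\epsilon\downarrow0$. By monotone and dominated convergence,
$$L(T_*\sigma)=\lim_{\epsilon\downarrow0}\,\lim_{y\downarrow0}L_y(T_*\sigma_\epsilon).$$
The same holds with the identity in place of $T$. Proposition \ref{Sweep} now gives the inequality, and shows that it is strict unless $T$ is rigid on $S$. If $T$ is rigid on $S$, it agrees there with an isometry of $\R$, and equality is clear.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Jumps}]
Let $d\eta'(s)=\alpha\,d\delta_0(s)+(Ts)^2d\Pi(s)$. Since $|Ts|\leq|s|$, we have $\eta'\leq\eta$. The measure that plays the role of $\eta$ for $\{\nu_t^T\}$ is $T_*\eta'$. By Proposition \ref{Length} with $\mu=\delta_0$, and by Proposition \ref{KP},
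$$|\supp\nu_t^T|=L(tT_*\eta')\leq L(t\eta')\leq L(t\eta)=|\supp\nu_t|.$$
This also covers zero measures, for which $L=0$ and the laws are point masses.

Equality forces $\eta'=\eta$, so that $|Ts|=|s|$ on $\supp\Pi$. It then forces $T$ to be rigid on $\supp\eta\supset\supp\Pi$. Together these say that $T$ is rigid on $\supp\Pi\cup\{0\}$. Conversely, such a $T$ agrees on that set with $s\mapsto s$ or with $s\mapsto-s$, and equality holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Initial}]
Part \eqref{I1}, with its case of equality, follows from Propositions \ref{Length} and \ref{KP} applied to $\sigma=t\mu$.

By Proposition \ref{Levels}, $\int(p-h)_+dx=1-hL_{\pi th}(t\mu)$. So Proposition \ref{Sweep} gives
\begin{equation}\label{Hinge}
\int_\R(p^T-h)_+\,dx\geq\int_\R(p-h)_+\,dx,\qquad h>0,
\end{equation}
with strict inequality for all small $h$ unless $T$ is rigid on $\supp\mu$. Both densities are bounded and compactly supported. On a bounded interval, $U$ is a uniform limit of functions $x\mapsto a_0x+\sum_ja_j(x-h_j)_+$ with $a_j,h_j>0$ for $j\geq1$. This proves \eqref{I2}.

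Since $x^3=6\int_0^\infty h(x-h)_+\,dh$, \eqref{Hinge} gives $\Phi(\lambda^T)\geq\Phi(\lambda)$, strictly unless $T$ is rigid on $\supp\mu$. Applying this at every time $t+r$ and using \eqref{deBruijn}, we obtain the corresponding statement for $\chi$. If $T$ is rigid on $\supp\mu$, then $\lambda^T$ is an isometric image of $\lambda$, and equality holds throughout.

We turn to the converse. For $a\neq0$ and $0<\epsilon<1$, let $\mu=\mu^{a,\epsilon}=(1-\epsilon)\delta_0+\epsilon\delta_a$. In the variable $w=x-(1-\epsilon)a$,
$$F_\mu(x)=\zeta_0+w-\frac{b^2}w,\qquad\zeta_0=(1-2\epsilon)a,\qquad b=|a|\sqrt{\epsilon(1-\epsilon)}.$$
Each half-line $\pm w>0$ is mapped increasingly onto $\R$. The two inverse branches have derivatives $M$ and $1-M$ at $\zeta$, where
$$M=M(u):=\frac12\left(1-\frac{|u|}{\sqrt{u^2+4}}\right),\qquad u=\frac{\zeta-\zeta_0}b.$$

Put $q=tg_\eta$ off $\supp\eta$ and $q=\infty$ on $\supp\eta$. Let $\sigma$ be as in situation (b). Since $F_\mu$ is locally conformal along $\R$, we have $\supp\sigma=F_\mu^{-1}(\supp\eta)$. Off this set and the pole of $F_\mu$, differentiating $G_\sigma$ gives $g_\sigma=(q\circ F_\mu)F_\mu'$. Proposition \ref{Length} and the substitution $\zeta=F_\mu(x)$ yield
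$$|\supp(\mu\boxplus\nu_t)|-|\supp\nu_t|=\int_\R\big[\min(M,q)+\min(1-M,q)-\min(1,q)\big]\,d\zeta.$$
The integrand lies between $0$ and $M$, and it equals $\min(M,q)$ wherever $q\leq1/2$. For $0<r<1/2$, the set $\{u:M(u)>r\}$ has length $2(1-2r)/\sqrt{r(1-r)}$. Integrating in $r$,
$$\int_\R\min(M(u),r)\,du=4\sqrt{r(1-r)},\qquad0\leq r\leq1/2.$$

Let $|a|$ be so large that $q$ is continuous at $a$ and $q(a)<1/2$. Dominated convergence in the variable $u$ shows that, as $\epsilon\downarrow0$,
\begin{equation}\label{Spike}
|\supp(\mu^{a,\epsilon}\boxplus\nu_t)|=|\supp\nu_t|+4\sqrt{\epsilon tJ(a)}+o(\sqrt\epsilon),
\end{equation}
where
$$J(a):=a^2g_\eta(a)\big(1-tg_\eta(a)\big)=\kappa_2+\frac{2\kappa_3}a+\frac{3\kappa_4-t\kappa_2^2}{a^2}+O(|a|^{-3}).$$
By hypothesis $3\kappa_4>t\kappa_2^2$. Taking $|a|$ large with $\kappa_3/a\geq0$, we get $J(a)>\kappa_2$. Then $J(a)>J(ka)$ for a large $k>1$. The map $T(s)=s/k$ sends $\mu^{ka,\epsilon}$ to $\mu^{a,\epsilon}$, and by \eqref{Spike} it lengthens the support when $\epsilon$ is small.
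\end{proof}

\begin{proof}[Proof of Theorem \ref{Powers}]
With $S=\supp\sigma_\mu$, Proposition \ref{Length} reads
$$|\supp\mu_t|=|S|+\int_{\R\setminus S}\min\big(1,(t-1)g_{\sigma_\mu}(x)\big)\,dx,$$
and \eqref{P1} follows.

Let $D_\beta(s)=\beta s$. A change of variables gives
$$\frac{|\supp\mu_t|}{\sqrt{t-1}}=L\big((D_\beta)_*\sigma_\mu\big),\qquad\beta=\frac1{\sqrt{t-1}}.$$
By Proposition \ref{KP}, this is strictly decreasing in $t$ unless $\sigma_\mu$ is a single atom. By \eqref{Nev}, that happens exactly for two-point laws, and the value is then $4\sqrt v$ by \eqref{OneAtom}. In general the value tends to $L(v\delta_0)=4\sqrt v$ as $\beta\downarrow0$, by dominated convergence. This proves \eqref{P2}.

For \eqref{P3}, let $x_+=\max\supp\mu$. We need the formula
\begin{equation}\label{Edge}
\max\supp\mu_t=\inf_{x>x_+}\big(tx-(t-1)F_\mu(x)\big).
\end{equation}
Formulas of this type are well known (see \cite{L}), but we include a short proof. The cases of $t=1$ and of a point mass are trivial, so assume situation (a). On $(x_+,\infty)$ the function $F_\mu$ is analytic and positive, and $H'=1-g_\sigma$ is strictly increasing. Let $x_0=\inf\{x>x_+:g_\sigma(x)<1\}$. The infimum in \eqref{Edge} equals $\psi(x_0)$.

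By Proposition \ref{Length}, $\supp\mu_t$ has no point to the right of $\psi(x_0)$, and it contains $\psi(x_0)$ if $x_0\in\overline V$. If $x_0\notin\overline V$, then $x_0=x_+\notin S$. So $F_\mu$ is analytic and real near $x_+$, and it vanishes there because $x_+\in\supp\mu$. Thus $G_{\mu_t}(\psi(x))=G_\mu(x)\to\infty$ as $x\downarrow x_0$, and again $\psi(x_0)\in\supp\mu_t$. This proves \eqref{Edge}. A symmetric formula holds at the left edge.

Suppose that $\supp\mu\subset B(c,R)$, and for $w\in\R$ define
$$Q_\mu(c,R,w):=\int_\R\frac{(s-w)^2}{R^2-(s-c)^2}\,d\mu(s).$$
Partial fractions give
$$2R\big(1+Q_\mu(c,R,w)\big)=\frac{(c+R-w)^2}{F_\mu(c+R)}+\frac{(w-c+R)^2}{-F_\mu(c-R)}.$$
Both denominators are positive, so the minimum of the right side over $w$ is $4R^2/(F_\mu(c+R)-F_\mu(c-R))$. Combining this with the formulas for the two edges,
$$\diam\supp\mu_t=\inf\,2R\left(t-\frac{t-1}{1+Q_\mu(c,R,w)}\right),$$
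where the infimum is over all $c,R,w$ with $\supp\mu\subset B(c,R)$. For each such triple, $\supp T_*\mu\subset B(Tc,R)$ and
$$Q_{T_*\mu}(Tc,R,Tw)\leq Q_\mu(c,R,w).$$
This proves \eqref{P3}.

Finally, fix $t\in(1,2)$ and $0<\theta<(2-t)/t$. Let $\xi=(1-\theta)\delta_0+\theta\delta_1$, so that $F_\xi(x)=x(x-1)/(x-1+\theta)$. For small $a\neq0$, consider
$$\xi^{a,\epsilon}=(1-\epsilon)\xi+\epsilon\delta_a.$$
Its measure in \eqref{Nev} has two atoms. They lie at the zeros of $G=G_{\xi^{a,\epsilon}}$ and have masses $-1/G'$. By the implicit function theorem, one is at $1-\theta+O(\epsilon)$, with mass $\theta(1-\theta)+O(\epsilon)$. The other is at $a-\epsilon F_\xi(a)+O(\epsilon^2)$, with mass $\epsilon F_\xi(a)^2+O(\epsilon^2)$.

Let $g_1$ and $g_2$ be the contributions of these atoms to $g_\sigma$ in situation (a), and write
$$\min(1,g_1+g_2)=\min(1,g_1)+\min\big((1-g_1)_+,g_2\big).$$
We integrate the first term by \eqref{OneAtom}. In the second we rescale by $\sqrt\epsilon$ about the small atom, and use dominated convergence and \eqref{OneAtom}. As $\epsilon\downarrow0$, we get
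$$|\supp(\xi^{a,\epsilon})_t|=4\sqrt{(t-1)\theta(1-\theta)}+4|a|\sqrt{\epsilon(t-1)Z(a)}+o(\sqrt\epsilon),$$
where
$$Z(a):=\left(\frac{1-a}{1-\theta-a}\right)^2\left(1-\frac{(t-1)\theta(1-\theta)}{(1-\theta-a)^2}\right).$$
Our choice of $\theta$ ensures that
$$Z(0)=\frac{1-t\theta}{1-\theta}>0,\qquad\frac{Z'(0)}{Z(0)}=\frac{2\theta(2-t-t\theta)}{(1-\theta)(1-t\theta)}>0.$$
So $Z(a)>Z(-a)>0$ for small $a>0$. The map $T(s)=|s|$ sends $\xi^{-a,\epsilon}$ to $\xi^{a,\epsilon}$, and it lengthens the support at time $t$ when $\epsilon$ is small.
\end{proof}

\section{Conclusion}

Hausdorff continuity by itself makes the length of $\supp\mu_t$ only upper semicontinuous. Theorem \ref{Powers}\eqref{P1} shows that the length is continuous for $t>1$. Combined with \cite{W}, this implies that the symmetric difference of $\supp\mu_r$ and $\supp\mu_t$ has length tending to $0$ as $r\to t$.

Theorem \ref{Jumps} applies to the limiting spectra of sample covariance matrices \cite{MP}, where $\Pi$ is a multiple of the population spectral law. For example, clipping or soft-thresholding a bounded population spectrum cannot increase the total length of the limiting spectrum.

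One case for general semigroups remains open. We do not know whether $|\supp(T_*\mu)_t|\leq|\supp\mu_t|$ holds when $t\geq2$ and $\supp\mu_t$ is disconnected. Our counterexample requires $t<2$.

\end{document}
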